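\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\End}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\std}{std}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{An entropy law for truncated polynomial chaos\\ in stochastic predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven stochastic predictive control via polynomial chaos uses a basis that grows linearly with the horizon $N$. We determine how far it can be truncated when all predicted inputs share one basis of $L$ functions, which may be nonlinear and tailored to the problem. We consider controllable LTI systems with $n\geq1$ eigenvalues outside the closed unit disc, topological entropy $h$, and i.i.d.\ disturbances of nonsingular covariance. Without constraints, and for $L$ above a threshold independent of $N$, the optimal quadratic cost is $\exp(2hN/(L+n-1))$ up to factors polynomial in $N$. The only exception, which we also solve, arises when all unstable eigenvalues have the same modulus. Under moment-based chance constraints on a large state box of size $\rho$, long horizons require asymptotically $hN/\log\rho$ basis functions, and this number suffices. Under exact chance constraints of level $\varepsilon$, and for disturbances with a density, nonlinear bases save asymptotically at most a fraction $(n-1)\varepsilon$ of this number. An example shows that this fraction is sharp to first order for $n=2$.
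\end{abstract}

\section{INTRODUCTION}
The fundamental lemma of Willems et al.~\cite{Willems} describes the trajectories of an LTI system by recorded data. Pan et al.~\cite{PanLemma} extend it to stochastic systems by means of Polynomial Chaos Expansions (PCEs). In~\cite{Pan}, they combine this extension with the terminal ingredients of Farina et al.~\cite{Farina} to obtain a predictive control scheme. Its Optimal Control Problem (OCP), started from a measured state, uses $L=1+N(L_w-1)$ basis functions, where $N$ is the horizon and $L_w$ is the PCE dimension of one disturbance. The number of decision variables is therefore quadratic in $N$. Pan et al.\ report that truncation works well in an example. They leave truncation with guarantees open, and they suggest sparse PCEs and active subspaces as candidates.

Existing analyses concern particular bases. M\"uhlpfordt et al.~\cite{Muehlpfordt} quantify the error of truncating a given expansion, and Ou et al.~\cite{OuLQ} do so for stochastic LQ control when only the most recent disturbances are kept. The basis of~\cite{PanOutput} no longer grows along the closed loop, but it remains linear in $N$. Multiple shooting~\cite{OuShooting} changes the basis within the horizon. We are not aware of a lower bound that holds for every choice of basis.

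The closest results come from networked control. Aspeel et al.~\cite{Aspeel} show that the rank of a causal linear controller is the number of real-valued messages needed to implement it. They reduce this rank by a convex heuristic, but they do not characterize its minimum in terms of the plant. Data-rate theorems~\cite{Tatikonda,Nair} and their information-theoretic refinements~\cite{Tanaka,Kostina,Li} show that the unstable eigenvalues dictate the information rate needed for control. We borrow their idea of tracking the volume of uncertainty. Their bounds do not count basis functions, since one real random variable can carry unlimited information.

This paper gives lower bounds for arbitrary bases, together with matching constructions. For controllable unstable plants with nonsingular disturbance covariance, we bound the unconstrained cost from both sides for all $N$ and $L$ (Theorem~\ref{thm:cost}). We then find its exact exponential growth rate for every sufficiently large $L$ (Theorem~\ref{thm:rate}). The construction uses basis functions that move uncertainty from slow modes to fast ones. Finally, we bound the smallest dimension for which the chance-constrained OCP is feasible (Theorem~\ref{thm:feas}). The results concern the OCP, whose feasibility and value underlie the analysis in~\cite{Pan}. They do not bound the closed-loop cost of a controller that keeps re-solving a truncated OCP from new measurements.

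Section~\ref{sec:prelim} introduces the setting and reduces control to causal approximation. Section~\ref{sec:main} contains the main results, Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. A random vector $Z$ has mean $\mean[Z]$, covariance $\Sigma[Z]$, component-wise standard deviation $\std[Z]$, and norm $\|Z\|\doteq(\mean|Z|^2)^{1/2}$. For a subspace $\mcl V$ of $\mcl L^2$, $Z\in\mcl V$ means that all components of $Z$ lie in $\mcl V$. Logarithms are natural. The constants $c,C>0$ may change from line to line. They depend on the problem data, but never on $N$, $L$, or the constraint size $\rho$.

\section{Preliminaries}\label{sec:prelim}
We first state the OCP and say what it means to solve it in a smaller basis. We then relate it to the approximation of the uncontrolled state.

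\subsection{Stochastic LTI systems}
Consider
\begin{equation}\label{eq:sys}
X_{k+1}=AX_k+BU_k+W_k,\qquad X_0=0,
\end{equation}
with $n_x$ states and $n_u$ inputs, and let $\mcl F_k\doteq\sigma(W_0,\dots,W_{k-1})$. An input $U=(U_0,\dots,U_{N-1})$ is \emph{causal} if each $U_k$ is square integrable and $\mcl F_k$-measurable. Its cost is
\[
J_N(U)\doteq\sum_{k=0}^{N-1}\mean\big[X_k^\top QX_k+U_k^\top RU_k\big]+\mean\big[X_N^\top PX_N\big].
\]

\begin{assumption}[Plant, weights, and disturbances]\label{ass:main}
The following conditions hold throughout.
\begin{itemize}
\item[(i)] The $W_k$ are i.i.d.\ with zero mean and covariance $\Sigma_W\succ0$.
\item[(ii)] The pair $(A,B)$ is controllable, $Q\succeq0$, $R\succ0$, and $P\succ0$ is the stabilizing solution of the discrete-time algebraic Riccati equation.
\item[(iii)] Counted with algebraic multiplicity, $A$ has exactly $n\geq1$ eigenvalues $\lambda_1,\dots,\lambda_n$ of modulus greater than one.\End
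\end{itemize}
\end{assumption}

We set $h_i\doteq\log|\lambda_i|$. The topological entropy of $A$ is $h\doteq h_1+\dots+h_n$. Let $H\doteq R+B^\top PB$, $K\doteq-H^{-1}B^\top PA$, $A_K\doteq A+BK$, and $\alpha\doteq\trace(\Sigma_WP)>0$. Completion of squares gives, for every causal input,
\begin{equation}\label{eq:squares}
J_N(U)=N\alpha+\sum_{k=0}^{N-1}\big\|H^{1/2}(U_k-KX_k)\big\|^2 .
\end{equation}

\subsection{Stochastic OCP in a reduced basis}
Let $\mathbb X$ and $\mathbb U$ be closed boxes with the origin in their interior, where $\mathbb X$ is bounded. For $\varepsilon_x,\varepsilon_u\in(0,1)$ and $\rho>0$, the exact chance constraints are
\begin{subequations}
\begin{equation}\label{eq:prob}
\prob[X_k\in\rho\mathbb X]\geq1-\varepsilon_x,\qquad\prob[U_k\in\rho\mathbb U]\geq1-\varepsilon_u,\qquad0\leq k<N.
\end{equation}
The PCE formulation of~\cite{Pan} replaces them, for fixed $\sigma_x,\sigma_u>0$, by
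\begin{equation}\label{eq:mom}
\mean[X_k]\pm\sigma_x\std[X_k]\in\rho\mathbb X,\qquad\mean[U_k]\pm\sigma_u\std[U_k]\in\rho\mathbb U,\qquad0\leq k<N.
\end{equation}
In both cases the terminal constraints are
\begin{equation}\label{eq:term}
\mean[X_N]\in\mathbb X_{\mathrm f},\qquad\Sigma[X_N]\leq\Gamma,
\end{equation}
\end{subequations}
where $0\in\mathbb X_{\mathrm f}$ and $\Gamma=A_K\Gamma A_K^\top+\Sigma_W$. The matrix inequality may be read element-wise or in the semidefinite order.

\begin{definition}[Dimension of an input]
The dimension $\dim U$ of an input is the dimension of the subspace of $\mcl L^2$ spanned by the constant $1$ and all components of $U_0,\dots,U_{N-1}$.\End
\end{definition}

Equivalently, $\dim U$ is the least $L$ for which some orthogonal functions $\phi^0=1,\phi^1,\dots,\phi^{L-1}$ give exact expansions $U_k=\sum_j\mathsf u_k^j\phi^j$ for all $k$. The best unconstrained cost with $L$ basis functions is
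\[
V_N(L)\doteq\inf\{J_N(U): U\text{ causal},\ \dim U\leq L\}.
\]
We denote by $L^{\mathrm p}(N,\rho)$ the least dimension of a causal input satisfying \eqref{eq:prob} and \eqref{eq:term}. Likewise, $L^{\mathrm m}(N,\rho)$ refers to \eqref{eq:mom} and \eqref{eq:term}.

\begin{remark}[Truncated and data-driven OCPs]
The definition covers every method that returns causal inputs in a common basis of $L$ functions, including subsets and rotations of a polynomial basis of any degree. Costs and constraints are evaluated for the state that these inputs actually generate, which need not lie in the span of the basis. With exact and persistently exciting data, the Hankel constraints of~\cite{Pan} are equivalent to the model. We therefore work with~\eqref{eq:sys}.\End
\end{remark}

\subsection{Causal approximation of the free response}
Let $X_k^\circ\doteq\sum_{i<k}A^{k-1-i}W_i$ be the state for zero input. Choose matrices $T$ and $T'$, whose rows together form a basis, with $TA=A_+T$ and $T'A=A'T'$. Here $A_+$ has the eigenvalues $\lambda_1,\dots,\lambda_n$ and $A'$ has the remaining ones. We put
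\[
Y_k\doteq TX_k^\circ,\qquad Z_k\doteq T'X_k^\circ .
\]
The matrix $G\doteq\sum_{i\geq1}A_+^{-i}T\Sigma_WT^\top(A_+^{-i})^\top$ is positive definite and satisfies $A_+GA_+^\top=G+T\Sigma_WT^\top$. After replacing $T$ by $G^{-1/2}T$ and transforming $A_+$ accordingly, we have $G=I$ and
\begin{equation}\label{eq:normal}
A_+A_+^\top=I+T\Sigma_WT^\top,\qquad|\det A_+|=e^h .
\end{equation}

\begin{definition}[Flags and residuals]
A \emph{flag} is a sequence of finite-dimensional spaces $\mathrm{span}\{1\}=\mcl V_0\subseteq\dots\subseteq\mcl V_{N-1}$ with $\mcl V_k\subset\mcl L^2(\mcl F_k)$. Its dimension is $\dim\mcl V_{N-1}$. Random vectors $\Delta_0,\dots,\Delta_{N-1}$ are \emph{residuals} for the flag if $X_k^\circ-\Delta_k\in\mcl V_k$ for all $k$.\End
\end{definition}

Given a flag, let $\Pi_k$ be the component-wise orthogonal projection onto $\mcl V_k$, and set
\[
d_k\doteq\dim\mcl V_k-\dim\mcl V_{k-1}\quad(1\leq k<N),\qquad
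\eta_k\doteq\|Y_k-\Pi_{k-1}Y_k\|^2\quad(1\leq k\leq N).
\]
A causal input generates a flag of dimension $\dim U$, in which $\mcl V_k$ is spanned by $1$ and the components of $U_0,\dots,U_k$.

\begin{lemma}[Control via approximation]\label{lem:control}
Fix a flag.
\begin{itemize}
\item[(i)] If $U_k\in\mcl V_k$ for all $k$, then $\eta_k\leq\trace\Sigma[TX_k]$ and $\sum_{k=1}^N\eta_k\leq CJ_N(U)$.
\item[(ii)] For any residuals, the input $U_k\doteq K(X_k-\Delta_k)$ satisfies $U_k\in\mcl V_k$ and $J_N(U)\leq N\alpha+C\sum_k\|\Delta_k\|^2$. Moreover, all states and inputs have norm at most $C(1+\max_k\|\Delta_k\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $X_k-X_k^\circ\in\mcl V_{k-1}$, so $Y_k-\Pi_{k-1}Y_k=TX_k-\Pi_{k-1}TX_k$. The first claim follows because $1\in\mcl V_{k-1}$. Next, $X_{k+1}=A_KX_k+B(U_k-KX_k)+W_k$ and $\sum_i|A_K^i|<\infty$. Young's convolution inequality yields
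\[
\sum_{k=1}^N\|X_k\|^2\leq C\Big(N+\sum_{k=0}^{N-1}\|U_k-KX_k\|^2\Big),
\]
which is at most $CJ_N(U)$ by~\eqref{eq:squares}.

(ii) By induction, $X_k-\Delta_k=(X_k-X_k^\circ)+(X_k^\circ-\Delta_k)\in\mcl V_k$. The cost bound follows from~\eqref{eq:squares}. The norm bound follows from $X_{k+1}=A_KX_k-BK\Delta_k+W_k$.
\end{proof}

\section{Limits of Basis Reduction}\label{sec:main}
We begin with bounds that hold for all $N$ and $L$. We then determine the exact growth rate of the cost and, finally, treat the constraints.

\subsection{Entropy bounds on the optimal cost}
For a flag, define
\[
S_k\doteq I+\Sigma[Y_k-\Pi_kY_k],\qquad S_k^-\doteq I+\Sigma[Y_k-\Pi_{k-1}Y_k].
\]
Since $W_k$ is orthogonal to $\mcl L^2(\mcl F_k)$, we have $Y_{k+1}-\Pi_kY_{k+1}=A_+(Y_k-\Pi_kY_k)+TW_k$, and the two summands are uncorrelated. Furthermore, $S_k^--S_k$ is the covariance of $\Pi_kY_k-\Pi_{k-1}Y_k$, whose components lie in a space of dimension $d_k$. With~\eqref{eq:normal} this gives
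\begin{equation}\label{eq:S}
S_0=I,\qquad S_{k+1}^-=A_+S_kA_+^\top,\qquad I\preceq S_k\preceq S_k^-,\qquad\rank(S_k^--S_k)\leq d_k .
\end{equation}
Taking determinants, we obtain the exact balance
\begin{equation}\label{eq:balance}
e^{2hN}=\det S_N^-\prod_{k=1}^{N-1}\frac{\det S_k^-}{\det S_k}.
\end{equation}
Neither Gaussian disturbances nor linear basis functions are needed here. We write
\[
f_N(m)\doteq m\big(e^{2hN/m}-1\big).
\]

\begin{lemma}[Lower bound for every flag]\label{lem:lower}
Consider a flag of dimension at most $L$. Let $m\doteq L+n-1$ and $\mcl K\doteq\{k:d_k>0\}\cup\{N\}$. Then
\[
\max_{k\in\mcl K}\eta_k\geq e^{2hN/m}-1,\qquad\sum_{k\in\mcl K}\eta_k\geq f_N(m).
\]
\end{lemma}
\begin{proof}
Let $\mu_i(\cdot)$ denote the $i$-th largest eigenvalue. By~\eqref{eq:S} and Weyl's inequalities, $\mu_i(S_k)\geq\mu_{i+d_k}(S_k^-)$ whenever $i+d_k\leq n$. All eigenvalues of $S_k$ are at least one. Hence $\det S_k^-/\det S_k$ is at most the product of the $\min\{d_k,n\}$ largest eigenvalues of $S_k^-$.

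List these eigenvalues for all $k<N$, together with the $n$ eigenvalues of $S_N^-$. As $\sum_kd_k\leq L-1$, the list has at most $m$ entries, and we pad it with ones to length $m$. By~\eqref{eq:balance}, its geometric mean is at least $e^{2hN/m}$. The same is then true of its maximum and of its arithmetic mean. Both claims follow from $\eta_k=\sum_i(\mu_i(S_k^-)-1)$.
\end{proof}

For the converse, we add a basis function whenever an eigenvalue exceeds a threshold. This rule is in the spirit of the variance-based triggering of Trimpe and D'Andrea~\cite{Trimpe}.

\begin{lemma}[Greedy basis]\label{lem:greedy}
For $1\leq L\leq N$ there are a flag of dimension at most $L$ and residuals such that
\[
\max_k\|\Delta_k\|^2\leq Ce^{2hN/L},\qquad\sum_k\|\Delta_k\|^2\leq CLe^{2hN/L}.
\]
\end{lemma}
\begin{proof}
Let $s_0\doteq2hN/L$ and $s\doteq s_0+n_x/(2h)$. We first build a flag for $Y$. At time $k$, take an orthonormal eigenbasis of $S_k^-$. For each of its vectors $v$ with eigenvalue above $e^s$, add $v^\top(Y_k-\Pi_{k-1}Y_k)$ to the flag. Components along different eigenvectors are uncorrelated. Thus $S_k$ arises from $S_k^-$ by replacing these eigenvalues by one. In particular, $S_k\preceq e^sI$ and $S_k^-\preceq Ce^sI$.

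Let $r$ be the number of added functions. By~\eqref{eq:balance} and $\det S_N^->1$, we have $r<2hN/s$. The matrix $\Theta\doteq\sum_{i\geq1}(A_+^{-i})^\top A_+^{-i}$ satisfies $A_+^\top\Theta A_+-\Theta=I$. Therefore $\trace S_k=\trace(\Theta S_{k+1}^-)-\trace(\Theta S_k)$, and
\begin{equation}\label{eq:sumS}
\sum_{k=0}^{N-1}\trace S_k\leq\trace(\Theta S_N^-)+\sum_{k=1}^{N-1}\trace\big(\Theta(S_k^--S_k)\big)\leq C(n+r)e^s .
\end{equation}
We use $Y_k-\Pi_kY_k$, with the projections of this flag, as the residual of $Y_k$.

Now enlarge the flag by the components of $Z_k$ at all positive multiples of $M\doteq\lceil s^2\rceil$. This adds at most $n_xN/s^2$ functions. If $k'\geq0$ is the last multiple of $M$ up to $k$, the residual $Z_k-(A')^{k-k'}Z_{k'}$ has norm at most $CM^{n_x}$. The total number of added functions is strictly less than
\[
\frac{2hN}{s}\Big(1+\frac{n_x}{2hs}\Big)\leq\frac{2hN}{s}\cdot\frac{s}{s_0}=L,
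\]
so the dimension is at most $L$. Finally, $e^s\leq Ce^{s_0}$, $M^{2n_x}\leq Ce^{s_0}$, and $NM^{2n_x}=Ls_0M^{2n_x}/(2h)\leq CLe^{s_0}$. Together with $S_k\preceq e^sI$ and~\eqref{eq:sumS}, this proves both bounds.
\end{proof}

\begin{theorem}[Cost of a reduced basis]\label{thm:cost}
Let Assumption~\ref{ass:main} hold. For all $N,L\geq1$,
\[
c\,f_N(L+n-1)\;\leq\;V_N(L)\;\leq\;C\,f_N(L).
\]
\end{theorem}
\begin{proof}
For the lower bound, apply Lemma~\ref{lem:control}(i) and Lemma~\ref{lem:lower} to the flag generated by the input. For $L\leq N$, Lemma~\ref{lem:control}(ii) and Lemma~\ref{lem:greedy} give $V_N(L)\leq N\alpha+CLe^{2hN/L}$. This is at most $Cf_N(L)$, because $2hN/L\geq2h$ and $f_N(L)\geq2hN$. For $L>N$, we have $V_N(L)\leq V_N(N)\leq CN\leq Cf_N(L)$.
\end{proof}

The two bounds agree up to a constant factor if $n=1$ or $L\geq\sqrt N$. In all cases, the cost per step stays bounded if and only if $N/L$ does.

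\begin{remark}[The role of causality]
The $n$ components of $\Xi\doteq\sum_{i<N}A_+^{-i-1}TW_i$ approximate every $Y_k$, since $\Sigma[Y_k-A_+^k\Xi]\preceq G=I$. Suppose that $A$ has no eigenvalue on the unit circle. Then $Z_k$ is bounded in $\mcl L^2$, and the formula of Lemma~\ref{lem:control}(ii) gives an anticipating input of dimension at most $n+1$ and cost $O(N)$. A principal component analysis of the free response would therefore suggest a basis of constant size. It is causality that forces linear growth.\End
\end{remark}

\begin{remark}[Pre-stabilization]\label{rem:prestab}
Let $U_k=K_0X_k+U_k'$ with a stabilizing gain $K_0\neq K$, and require only $\dim U'\leq L$. The exponential penalty then disappears, as the choice $U'=0$ shows. A loss per step remains. For the flag generated by $U'$, the map $\phi\mapsto\mean[\phi W_{k-1}]$ vanishes on $\mcl V_{k-1}$. So the projection of $U_k-KX_k$ onto the components of $W_{k-1}$ is $(D_k-K+K_0)W_{k-1}$ for a matrix $D_k$ of rank at most $d_k$. The Eckart--Young theorem and~\eqref{eq:squares} give
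\[
J_N(U)-N\alpha\geq\varsigma^2\big((N-1)\rank(K-K_0)+1-L\big),
\]
where $\varsigma$ is the least nonzero singular value of $H^{1/2}(K-K_0)\Sigma_W^{1/2}$.\End
\end{remark}

\subsection{The exact growth rate}
For fixed $L$ and $n\geq2$, the bounds of Theorem~\ref{thm:cost} grow at different exponential rates. To attain the lower one, all entries of the list in Lemma~\ref{lem:lower} must have the same size. Treating the modes separately achieves this only if their rates fit the horizon exactly. The next construction makes them fit by moving uncertainty between modes.

\begin{lemma}[Mixing of modes]\label{lem:mix}
Suppose that $h_1,\dots,h_n$ are not all equal. There is an $L_0$, depending only on these numbers, with the following property. For all $L\geq L_0$ and $N\geq2$, some flag of dimension at most $L$ has residuals with
\[
\max_k\|\Delta_k\|\leq N^Ce^{hN/(L+n-1)}.
\]
\end{lemma}
\begin{proof}
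Put $m\doteq L+n-1$ and $\vartheta\doteq e^{hN/m}$. Since $\|Z_k\|\leq N^C$, we take $Z_k$ as its own residual and only treat $Y_k$.

\emph{Step 1: Scalar modes in continuous time.}
Write $A_+=DF$, where $D$ acts as $|\lambda|$ on the real invariant subspace belonging to the eigenvalues of modulus $|\lambda|$. Then $D$ and $F$ commute, and $|F^{\pm k}|\leq N^C$ for $k\leq N$. Choose coordinates in which $D=\diag(e^{h_1},\dots,e^{h_n})$. The process $\tilde Y_k\doteq F^{-k}Y_k$ obeys $\tilde Y_{k+1}=D\tilde Y_k+F^{-k-1}TW_k$.

Extend it to real $u\in[0,N]$ by $\tilde Y_u\doteq D^{u-\lfloor u\rfloor}\tilde Y_{\lfloor u\rfloor}$. Let $y_i(t)$ be the $i$-th component of $\tilde Y_u$ at $u=thN/m$, so that $0\leq t\leq t_{\mathrm f}\doteq m/h$. Summing a geometric series shows that, for some $\beta\leq N^C$ and all $t\leq t'$,
\begin{equation}\label{eq:nu}
\nu_i(t,t')\doteq y_i(t')-\vartheta^{h_i(t'-t)}y_i(t)\quad\text{satisfies}\quad\|\nu_i(t,t')\|\leq\beta\vartheta^{h_i(t'-t)}.
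\end{equation}

At certain times in $(0,t_{\mathrm f})$ we shall \emph{record} a linear combination of present and past values of the $y_i$. The space $\mcl V_k$ is spanned by $1$ and the variables recorded up to $t=km/(hN)$. We maintain a residual $e_i(t)$ such that $y_i(t)-e_i(t)$ lies in the span of the variables recorded so far. We also maintain a deterministic \emph{level} $\ell_i(t)\in[0,1]$ with
\begin{equation}\label{eq:level}
\|e_i(t)\|\leq4\beta\vartheta^{\ell_i(t)} .
\end{equation}
After multiplication by $F^k$, this is the claimed bound. It remains to achieve~\eqref{eq:level} with $L-1$ records.

\emph{Step 2: Two operations.}
Initially $e_i=0$ and $\ell_i=0$. Between operations, $\ell_i$ grows at rate $h_i$ and
\begin{equation}\label{eq:flow}
e_i(t')=\vartheta^{h_i(t'-t)}e_i(t)+\nu_i(t,t').
\end{equation}
When $\ell_i$ reaches $1$, we normally \emph{reset} mode $i$: we record $e_i$ and set $e_i$ and $\ell_i$ to zero.

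The second operation involves two modes with $g\doteq h_j/h_i<1$. Suppose that $\ell_i$ reaches $1$ at a time $t$ at which $b\doteq\ell_j(t)\in(0,1-g]$, and let $0<\tau\leq b$. A \emph{transfer} of the amount $\tau$ from $j$ to $i$ replaces the reset at time $t$ by the following two stages.
\begin{itemize}
\item[(a)] With $\delta\doteq\vartheta^{\tau-b}$, record $e_i-\delta e_j$. Replace $e_i$ by $\delta e_j$ and set $\ell_i$ to $\tau$.
\item[(b)] After the time $s\doteq(1-\tau)/h_i$, the level $\ell_i$ is again $1$. Mode $j$ has not been reset meanwhile, as $b+g(1-\tau)<1$. Record $e_i$, subtract $\vartheta^{(h_j-h_i)s}\delta^{-1}e_i$ from $e_j$, and lower $\ell_j$ by $\tau$. Set $e_i$ and $\ell_i$ to zero.
\end{itemize}
Just before stage (b), with the increments in~\eqref{eq:nu} taken over $[t,t+s]$, we have
\[
e_i=\vartheta^{h_is}\delta e_j(t)+\nu_i,\qquad e_j=\vartheta^{h_js}e_j(t)+\nu_j .
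\]
The subtraction thus cancels $e_j(t)$. It leaves $\nu_j-\vartheta^{(h_j-h_i)s}\delta^{-1}\nu_i$, whose norm is at most $2\beta\vartheta^{b-\tau+h_js}$. The exponent is the new level of mode $j$.

Consequently, right after a reset or a stage (b), the modes concerned satisfy~\eqref{eq:level} with the factor $2$ in place of $4$. By~\eqref{eq:nu} and~\eqref{eq:flow}, the factor $3$ suffices until their residuals are next modified. For mode $i$, the factor is therefore $3$ right after stage (a) and $4$ until stage (b). This proves~\eqref{eq:level}.

\emph{Step 3: Counting the records.}
A reset uses one record and lowers $\sum_i\ell_i$ by one. A transfer uses two records and lowers this sum by $(1-\tau)+1+\tau=2$. Hence, whenever no transfer is in progress, the number of records is $ht-\sum_i\ell_i(t)$, and
\begin{equation}\label{eq:mod}
\ell_i(t)\equiv h_it+(\text{amount received by }i)-(\text{amount given by }i)\pmod1 .
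\end{equation}
From now on we read levels as left limits, so that they lie in $(0,1]$ for $t>0$. If the right side of~\eqref{eq:mod} is an integer at $t_{\mathrm f}$ for every $i$, then all final levels equal $1$. The number of records is then $m-n=L-1$, as required.

The graph that joins modes of different rates is connected, because the rates are not all equal. Choose a spanning tree. Removing leaves one at a time, assign to each edge an amount in $[0,1)$, to be transferred from its slower to its faster end, that makes the expression for the removed leaf an integer. The expression for the last vertex is then an integer as well, since all of them sum to $ht_{\mathrm f}=m$.

\emph{Step 4: The transfers take bounded time.}
Fix an edge with $g=h_j/h_i<1$ and start from arbitrary levels. Consider the successive times at which $\ell_i$ reaches $1$, and call such a time \emph{admissible} if $b=\ell_j\leq1-g$. In the absence of transfers, $b$ advances by $g$ modulo $1$ from one of these times to the next. If $b>1-g$, its next value is thus $b-(1-g)$. So one of any $q_0\doteq\lceil1/(1-g)\rceil$ consecutive times is admissible.

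At the first admissible time, transfer the smaller of $b$ and the outstanding amount. Repeat this at the first admissible time after the end of that transfer, until nothing is outstanding. A transfer with $\tau=b$ ends with $\ell_i=0$ and $\ell_j=g(1-b)$. The next admissible value $b'$ therefore satisfies
\[
b'+gb\equiv(q+1)g\pmod1\quad\text{for some }q\in\{1,\dots,q_0\}.
\]
Let $\gamma$ be the least positive number congruent to one of these $q_0$ values. It depends only on $g$, and $b+b'\geq b'+gb\geq\gamma$. Any two consecutive transfers that use the full available level thus move at least $\gamma$. Hence the edge is finished after at most $2\lceil1/\gamma\rceil+1$ transfers, each of which ends within the time $(q_0+1)/h_i$ of the previous one or of the start.

We treat the edges one after another, while all other modes are simply reset. All transfers end by a time $t^\star$ that depends only on $h_1,\dots,h_n$. Choosing $L_0$ with $(L_0+n-1)/h>t^\star$ completes the proof.
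\end{proof}

\begin{theorem}[Exact exponent]\label{thm:rate}
Let Assumption~\ref{ass:main} hold and let $N\geq2$.
\begin{itemize}
\item[(i)] If $|\lambda_1|,\dots,|\lambda_n|$ are not all equal, then for all $L\geq L_0$, with $L_0$ from Lemma~\ref{lem:mix},
\[
\Big|\log V_N(L)-\frac{2hN}{L+n-1}\Big|\leq C\log N .
\]
\item[(ii)] If $|\lambda_1|=\dots=|\lambda_n|$, then for all $L\geq1$,
\[
\Big|\log V_N(L)-\frac{2hN}{n\lceil L/n\rceil}\Big|\leq C\log N .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) The lower bound follows from Theorem~\ref{thm:cost} and $V_N(L)\geq\alpha$. The upper bound follows from Lemma~\ref{lem:mix} and Lemma~\ref{lem:control}(ii).

(ii) Put $p\doteq\lceil L/n\rceil$ and note that $h_1=h/n$. For the upper bound, add the components of $Y_k$ to the flag at the times $\lfloor jN/p\rfloor$, $1\leq j<p$. The dimension is at most $1+n(p-1)\leq L$. Let $k'$ be the last of these times up to $k$, or zero if there is none. Then $Y_k-A_+^{k-k'}Y_{k'}$ and $Z_k$ form residuals of norm at most $N^Ce^{h_1N/p}$, and Lemma~\ref{lem:control}(ii) applies.

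For the lower bound, let $M\doteq\lfloor N/p\rfloor$. We may assume $M\geq1$, since $V_N(L)\geq\alpha$. The flag of an input with $\dim U\leq L$ has $\sum_kd_k<np$. Hence $\sum_{a<k<a+M}d_k<n$ for some $a\in\{0,M,\dots,(p-1)M\}$. By~\eqref{eq:S}, the matrix $S_{a+M}^-$ differs from $A_+^MS_a(A_+^M)^\top$ by a singular matrix. For a unit vector $v$ in its kernel,
\[
1+\eta_{a+M}\geq v^\top S_{a+M}^-v\geq|A_+^{-M}|^{-2}\geq N^{-C}e^{2h_1N/p}.
\]
Lemma~\ref{lem:control}(i) and $J_N(U)\geq\alpha$ give the claim.
\end{proof}

Some threshold $L_0$ is needed in (i). For $L=1$ the inputs are deterministic, and the exponent is $2\max_ih_i>2h/n$.

\subsection{Feasibility of the chance-constrained OCP}
With constraints, a basis that is too small makes the OCP infeasible. For~\eqref{eq:mom} this follows directly from Lemma~\ref{lem:lower}. The exact constraints~\eqref{eq:prob} do not bound any moment, so a further argument is needed. We resample one disturbance at a time, a device familiar from the Efron--Stein inequality~\cite{Efron}, and thereby turn a nonlinear basis into a linear one.

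\begin{theorem}[Smallest feasible basis]\label{thm:feas}
Let Assumption~\ref{ass:main} hold. There are constants $C$ and $\rho_0$ such that the following holds for all $\rho\geq\rho_0$ and $N>n_x$.
\begin{itemize}
\item[(i)] For the moment-based constraints,
\[
\frac{hN}{\log\rho+C}-C\;\leq\;L^{\mathrm m}(N,\rho)\;\leq\;\frac{hN}{\log\rho-C}+C .
\]
\item[(ii)] Suppose that $W_0$ has a density, and let $\kappa$ be the largest integer with $\kappa\varepsilon_x<1$. For the exact chance constraints,
\[
\frac{\kappa}{\kappa+n-1}\cdot\frac{hN}{\log\rho+\log\log\rho+C}-C\;\leq\;L^{\mathrm p}(N,\rho)\;\leq\;\frac{hN}{\log\rho-C}+C .
\]
The leading factor equals $1$ if $n=1$, and it is always at least $1-(n-1)\varepsilon_x$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
Let $N'\doteq N-n_x$ and $L'\doteq\lceil hN'/(\log\rho-C_1)\rceil$, where $C_1$ is chosen below. For large $\rho$ we have $1\leq L'\leq N'$. On the horizon $N'$, Lemma~\ref{lem:greedy} and Lemma~\ref{lem:control}(ii) give an input of dimension at most $L'$. Its states and inputs have norm at most $C(1+\rho e^{-C_1})$, where $C$ does not depend on $C_1$.

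Since $\Sigma[X_{N'}]\succeq\Sigma_W$, we can define $\tilde X\doteq\Gamma^{1/2}\Sigma[X_{N'}]^{-1/2}(X_{N'}-\mean[X_{N'}])$, which has covariance $\Gamma$. By controllability, there are fixed matrices $M_i$ with $\sum_{i<n_x}A_K^{n_x-1-i}BM_i=A_K^{n_x}$. The remaining inputs $U_{N'+i}\doteq KX_{N'+i}+M_i(\tilde X-X_{N'})$ lead to
\[
X_N=A_K^{n_x}\tilde X+\sum_{i=0}^{n_x-1}A_K^{n_x-1-i}W_{N'+i}.
\]
This state has zero mean and covariance exactly $\Gamma$, so~\eqref{eq:term} holds. The dimension grows by at most $n_xn_u$, and the norm bound persists with a larger $C$. Choosing first $C_1$ and then $\rho_0$ large makes all norms an arbitrarily small multiple of $\rho$. This gives~\eqref{eq:mom} and, by Markov's inequality,~\eqref{eq:prob}.

\emph{Lower bound in (i).}
The constraints imply $\trace\Sigma[X_k]\leq C\rho^2$ for all $k\leq N$. For a feasible input of dimension $L$, Lemmas~\ref{lem:control}(i) and~\ref{lem:lower} yield $e^{2hN/(L+n-1)}\leq C\rho^2$, which is the claim.

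\emph{Lower bound in (ii).}
Take a feasible input of dimension $L$ and its flag. Choose functions $\phi^1,\dots,\phi^{L-1}$ and times $t_j$ such that $\mcl V_k$ is spanned by $1$ and the $\phi^j$ with $t_j\leq k$. For suitable deterministic vectors $\mathsf x_k^j$,
\begin{equation}\label{eq:repr}
X_k=X_k^\circ+\mathsf x_k^0+\sum_{j:\,t_j<k}\mathsf x_k^j\phi^j .
\end{equation}
Let $0\leq a<b<N$ be integers such that $a<t_j<b$ holds for at most $\kappa-1$ indices $j$. We shall bound $b-a$. Let $\mcl T$ consist of these $t_j$ and of $b$. The event $\mcl A\doteq\{X_k\in\rho\mathbb X\text{ for all }k\in\mcl T\}$ has probability at least $\pi\doteq1-\kappa\varepsilon_x>0$.

For $a\leq i<b$, define
\[
q_i(w)\doteq\min_{(z_j)}\sum_{k\in\mcl T,\,k>i}\Big|A^{k-1-i}w+\sum_{j:\,i<t_j<k}\mathsf x_k^jz_j\Big|^2 .
\]
This least-squares problem has a minimizer $z_j=g_{ij}^\top w$ that is linear in $w$, and $q_i$ is a positive semidefinite quadratic form.

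Replace $W_i$ by an independent copy $W_i'$, and let $\mcl A'$ be the corresponding event. Given the other disturbances, $\mcl A$ and $\mcl A'$ are independent and equally likely. Jensen's inequality thus gives $\prob[\mcl A\cap\mcl A']\geq\pi^2$. The functions $\phi^j$ with $t_j\leq i$ are unaffected by the replacement. Subtracting the two versions of~\eqref{eq:repr} shows that
\[
q_i(W_i-W_i')\leq C\rho^2\quad\text{almost surely on }\mcl A\cap\mcl A'.
\]
As $W_i-W_i'$ has a density, there is a constant $\zeta>0$ such that $\prob[|v^\top(W_i-W_i')|\leq\zeta]<\pi^2$ for all unit vectors $v$. Applying this to a leading eigenvector of $q_i$ bounds its largest eigenvalue by $C\rho^2/\zeta^2$. Hence $\mean[q_i(W_i)]\leq C\rho^2$.

For $a<t_j<b$, put $\psi^j\doteq\sum_{i=a}^{t_j-1}g_{ij}^\top W_i$. For every $k\in\mcl T$,
\[
\sum_{i=a}^{k-1}A^{k-1-i}W_i+\sum_{j:\,a<t_j<k}\mathsf x_k^j\psi^j
=\sum_{i=a}^{k-1}\Big(A^{k-1-i}+\sum_{j:\,i<t_j<k}\mathsf x_k^jg_{ij}^\top\Big)W_i .
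\]
The summands on the right are uncorrelated, so this vector has squared norm at most $C(b-a)\rho^2$. Consider now the system started from zero at time $a$, with horizon $b-a$. Adding $\psi^j$ at time $t_j$ defines a flag of dimension at most $\kappa$, for which $\eta_k\leq C(b-a)\rho^2$ at all times in $\mcl T$. Lemma~\ref{lem:lower} gives
\[
2h(b-a)\leq(\kappa+n-1)\log\big(C(b-a)\rho^2\big).
\]
This implies first $b-a\leq C\log\rho$. Substituting back, we obtain $b-a<M$ for an integer $M$ that is independent of $a$ and $b$ and satisfies
\[
M\leq\frac{\kappa+n-1}{h}\,(\log\rho+\log\log\rho+C).
\]
The interval $[0,N-1]$ contains $\lfloor(N-1)/M\rfloor\geq N/M-1$ consecutive windows of length $M$. Each of them must have at least $\kappa$ of the times $t_j$ in its interior. Thus $L\geq\kappa(N/M-1)$, which is the claimed bound. The last assertion follows from $\kappa+1\geq1/\varepsilon_x$.
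\end{proof}

\section{Examples}\label{sec:examples}
The first example evaluates the lower bound at a practical horizon. The second shows that mixing of modes can be necessary. The third shows that the leading factor in Theorem~\ref{thm:feas}(ii) cannot be removed.

\subsection{A scalar plant}
The first example of~\cite{Pan} has $A=2$, $B=Q=R=1$, $\Sigma_W=0.01$, $N=25$, the state box $[-2,2]$, and $26$ basis functions. By~\eqref{eq:normal}, $T^2=300$. Lemmas~\ref{lem:control}(i) and~\ref{lem:lower} show that feasibility requires
\[
(1+1200/\sigma_x^2)^L\geq4^{25}.
\]
For the two values $\sigma_x=1.645$ and $\sigma_x=4.359$ used there, every basis therefore needs $L\geq6$ and $L\geq9$, respectively.

\subsection{Two modes and three basis functions}
Let $A=\diag(4,2)$ and $B=Q=R=I$, let the disturbances be standard Gaussian, and take $L=3$. In the proof of Lemma~\ref{lem:mix} we have $m=4$, $g=1/2$, and $h_1t_{\mathrm f}=8/3$. At $h_1t=1$ the levels are $(1,1/2)$. A transfer of $\tau=1/3$ ends at $h_1t=5/3$ with the levels $(0,1/2)$. Both levels then reach $1$ at $t_{\mathrm f}$. Two records suffice, and with Theorem~\ref{thm:cost} we obtain
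\[
V_N(3)=2^{3N/2+O(\log N)}.
\]

In contrast, suppose that the flag is generated by $r_1$ functions of the first disturbance component and $r_2$ functions of the second, with $r_1+r_2\leq2$. Lemma~\ref{lem:lower} applies to each mode separately. The cost is then at least $c\max\{16^{N/(r_1+1)},4^{N/(r_2+1)}\}\geq c\,4^N$. Bases that keep the modes apart are thus exponentially worse, although the plant, the cost, and the disturbances are all decoupled.

\subsection{A nonlinear basis under exact chance constraints}
Fix an integer $p\geq2$. Let $A=\diag(2^p,2)$, $B=Q=R=I$, $\mathbb U=\R^2$, and $1/p<\varepsilon_x<1/(p-1)$. The disturbances $W_k=(W_k^{(1)},W_k^{(2)})$ are standard Gaussian. The leading factor in Theorem~\ref{thm:feas}(ii) is $1-1/p$. We show that, for large $\rho$,
\begin{equation}\label{eq:nonlinear}
L^{\mathrm p}(N,\rho)\leq\Big(1-\frac1{p+1}\Big)\frac{hN}{\log\rho-C}+3 .
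\end{equation}
The idea is to provide only as many basis functions as the fast mode needs, and to use every $p$-th of them, with a random phase, for the slow mode as well.

Let $M\geq1$ be an integer and $\theta\doteq2^{pM}$. Let $\iota$ be a function of $W_0$ that is uniform on the residues modulo $p$. We set
\[
U_{jM}\doteq\begin{bmatrix}1\\ \theta^{-1}\end{bmatrix}\big(\psi^j+\theta\chi^j-\theta^2\chi^{j-1}\big)\quad(0<jM<N-1),\qquad U_{N-1}\doteq-AX_{N-1},
\]
and all other inputs to zero. Here $\chi^0\doteq0$ and
\[
\psi^j\doteq-\sum_{i=(j-1)M}^{jM-1}2^{p(jM-i)}W_i^{(1)},\qquad
\chi^j\doteq\frac{\mathbf 1\{j\equiv\iota\}}{\theta-2^M}\sum_{i=\max\{0,(j-p)M\}}^{jM-1}2^{(j+1)M-i}\,\tilde W_i .
\]
The effective disturbance of the second mode is $\tilde W_i\doteq W_i^{(2)}+\theta^{-1}\psi^{i/M}$ if $i$ is a positive multiple of $M$, and $\tilde W_i\doteq W_i^{(2)}$ otherwise. It satisfies $\|\tilde W_i\|\leq C$. The input is causal and has dimension at most $N/M+3$. Since $X_N=W_{N-1}$ and $\Gamma\succeq I$ is diagonal,~\eqref{eq:term} holds.

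From time $jM+1$ on, $\psi^j$ cancels the effect on the first mode of the disturbances in its sum. The term $\chi^j$ affects the first mode only at the times $jM<k\leq(j+1)M$. Its effect on the second mode at time $(j+1)M+1$ is $(2^M-\theta)\chi^j$. If $j\equiv\iota$, this cancels the effect of the $\tilde W_i$ in its sum.

Now let $jM<k\leq(j+1)M$ and $k<N$. On the event $j\not\equiv\iota$, the first component of $X_k$ is the uncontrolled response to at most the last $M$ disturbances. The second is the uncontrolled response to at most the last $pM$ of the $\tilde W_i$. On this event, $|X_k|$ is therefore dominated by a random variable of norm at most $C\theta$. Hence
\[
\prob[X_k\notin\rho\mathbb X]\leq\frac1p+\frac{C\theta^2}{\rho^2}\leq\varepsilon_x
\]
for $M=\lfloor\log(c\rho)/(p\log2)\rfloor$ and small $c$. As $p\log2=hp/(p+1)$, this proves~\eqref{eq:nonlinear}.

Inputs that are affine in the disturbances cannot achieve this. Their states are Gaussian, so~\eqref{eq:prob} implies $\trace\Sigma[X_k]\leq C\rho^2$, and the lower bound of Theorem~\ref{thm:feas}(i) applies to them. The asymptotic fraction saved by nonlinear bases thus lies between $1/(p+1)$ and $1/p$, that is, it equals $\varepsilon_x+O(\varepsilon_x^2)$.

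\section{Conclusion and outlook}\label{sec:conclusion}
For unstable plants satisfying Assumption~\ref{ass:main}, no common basis for the predicted inputs avoids the linear growth in~\cite{Pan} while keeping the cost per step bounded or the constrained OCP feasible. Truncation can improve the slope. Under wide moment-based constraints, the best slope is asymptotically the entropy of the plant divided by the logarithm of the constraint size. Larger savings require a different structure, such as changing the basis within the horizon~\cite{OuShooting} or keeping the discarded directions under feedback as in Remark~\ref{rem:prestab}. Two questions remain open: (i) the exact exponent for $L<L_0$, and (ii) the exact leading factor under~\eqref{eq:prob} for $n\geq2$.

\end{document}
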